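# The Price of an Unknown Population in Focused Data Capture

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler that may follow only $k$ accounts at a time must share this quota between known sources and newcomers. We study the fraction $\rho(k,n)$ of the optimal reward that it can guarantee without knowing the population of users, where the optimum is that of a policy that knows the population. In our model, newcomers are in unlimited supply, their mean rewards are independent draws from an arbitrary distribution, rewards are Bernoulli, and the capture lasts a geometric number of periods with mean $n\ge2$. As $n\to\infty$, we prove that $\rho\to1$ if and only if $n/k\to0$, and that $\rho\to1/2$ when both $k$ and $n/k$ tend to infinity. A greedy policy guarantees $1/11$ for all $k$ and $n$. The WhichStreams algorithm, fed with newcomers at a fixed fraction of its quota, guarantees only $O(1/n)$.

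## 1 Introduction

Streaming interfaces let a client listen to a tiny part of a social network. Gisselbrecht et al. (2015) treat the choice of this part as a bandit problem. Their WhichStreams algorithm follows the $k$ users with the highest variance-based confidence bounds, and comes with a logarithmic regret bound for a fixed pool of users.

Their live Twitter experiment lies outside the scope of that bound. With $k=4000$ and about $6000$ periods, newcomers were so plentiful that admissions were limited to $1000$ per period. Users were silent most of the time, the best subset was unknown, and performance was reported as a ratio: $7.5$ times the reward of random selection. This leaves two questions. What fraction of the attainable reward can be guaranteed in this regime? How much of the quota should be spent on searching?

We answer them in an idealized model with independent newcomers, Bernoulli rewards and a geometric duration of mean $n$. No assumption is made on the distribution of user quality, and the reference is the best policy that knows this distribution.

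- When $n\gg k$, no policy guarantees more than about one half of the reference. For large $k$ and $n$, one half is attained asymptotically by reserving half of the quota for a search for exceptional users.
- For large $n$, the loss vanishes exactly when $k\gg n$.
- Under a steady inflow of newcomers, WhichStreams stays within a constant factor of random selection. Its guarantee can therefore be improved by a factor of order $n$.

Section 2 states the model and the main result. Section 3 constructs and analyzes the policies, and Section 4 gives the populations on which no policy can do better. Earlier work is discussed in Section 5.

## 2 Capture from an Unknown Population

A *population* is a distribution $\Pi$ on $[0,1]$ with mean $m>0$. There are infinitely many users, with independent means $\mu_i\sim\Pi$. In each period $t=0,1,\dots$, a policy:

1. selects at most $k$ distinct users, each either followed before or a *newcomer*;
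2. receives from each selected user $i$ an independent Bernoulli$(\mu_i)$ reward, and observes it.

We call the $k$ positions *slots*. After each period the capture ends with probability $1/n$, where $n\ge2$ is an integer. Put $\beta=1-1/n$ and $n'=n-1$. The normalized expected reward of a policy $\pi$ is

$$V(\pi,\Pi)=\frac1{kn}\,\mathbb E\sum_{t\ge0}\beta^t\,(\text{total reward of period }t).$$

Let $\nu=\nu(\Pi)=\sup_\pi V(\pi,\Pi)$, and define

$$\rho(k,n)=\sup_\pi\inf_\Pi\frac{V(\pi,\Pi)}{\nu(\Pi)}.$$

Policies know $k$ and $n$ and may randomize. Random selection earns $m$, so $\nu\ge m$.

**Theorem.** *For all $k\ge1$ and $n\ge2$, $\rho(k,n)\ge1/11$. Along any sequence of pairs $(k,n)$ with $n\to\infty$,*

$$\boxed{\ \rho\to1\iff n/k\to0,\qquad\qquad \rho\to\tfrac12\ \text{ if }\ k\to\infty\text{ and }n/k\to\infty.\ }$$

The theorem combines Propositions 2, 3 and 4 below.

General rewards in $[0,1]$ can be reduced to this model by replacing each reward $x$ with a Bernoulli$(x)$ draw (Agrawal and Goyal 2012). The value $\nu(\Pi)$ is then the most that can be guaranteed by a policy that knows only the distribution of the means. Section 4.2 considers a reference that knows more.

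## 3 Capture Policies

### 3.1 Background: The Informed Optimum

**Notations.** Let $X_0,X_1,\dots$ be the successive rewards of one user. A *rule* is a possibly randomized stopping time $\sigma\in\{0,1,\dots,\infty\}$ of $X_1,X_2,\dots$. Applied to a newcomer, it drops the user if $X_0=0$, and otherwise follows the user for $\sigma$ more periods. Set

$$B(\mu)=\mathbb E_\mu\sum_{t=1}^{\sigma}\beta^t,\qquad a(\mu)=1+\mu B(\mu),$$

$$A=\int a\,d\Pi,\qquad R=\int\mu a\,d\Pi,\qquad v(\sigma)=R/A.$$

Thus $A\in[1,n]$ is the expected discounted time spent on a newcomer, and $R$ is the expected discounted reward.

The next lemma is a form of the classical index theorem for infinitely many arms (Gittins 1979; Banks and Sundaram 1992; Bergemann and Välimäki 2001).

**Lemma 1.** *A slot that applies $\sigma$ to successive newcomers earns discounted reward $nv(\sigma)$, and $\nu=\sup_\sigma v(\sigma)$.*

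*Proof.* If the first user occupies $\tau$ periods, the slot earns $R/(1-\mathbb E\beta^\tau)=nR/A$. Hence $\nu\ge v^*:=\sup_\sigma v(\sigma)$.

Suppose a newcomer is followed without interruption up to an arbitrary stopping time. Given the private randomness, this strategy is described by the number $j_0$ of initial zeros after which it gives up, and by the rule $\sigma_j$ it uses when the first 1 is $X_j$. Therefore

$$\mathbb E\sum_t\beta^t(X_t-v^*)=\sum_{j<j_0}\beta^j\int(1-\mu)^j(\mu-v^*)\,a_{\sigma_j}\,d\Pi\le0,$$

because $(1-\mu)^j(\mu-v^*)\le(1-v^*)^j(\mu-v^*)$.

Now take any policy and any user. Condition on all other users and on the policy's randomness. Let $t_0<t_1<\cdots$ be the periods in which this user is followed, with $t_j=\infty$ if there is no such period. The weights $\beta^{t_j-j}$ are nonincreasing and determined by $X_0,\dots,X_{j-1}$. So

$$\sum_j\beta^{t_j}(X_j-v^*)=\int_0^1\sum_j\mathbf 1\{\beta^{t_j-j}>y\}\,\beta^j(X_j-v^*)\,dy$$

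is a mixture of stopped sums and has nonpositive expectation. Summing over users gives $\nu\le v^*$. □

Since $B\le n'$ and $\sup_\sigma(R-\nu A)=0$, we obtain three bounds:

$$\nu\le m+n'\!\int\mu(\mu-\nu)_+\,d\Pi,\qquad v(\infty)\ge\frac{\nu}{1+nm},\tag{1}$$

$$\nu\le y+J(y)\ \text{ for all }y\ge0,\qquad J(y):=\int_{\mu>y}\mu(1+n'\mu)\,d\Pi.\tag{2}$$

### 3.2 WhichStreams and Greedy Selection

In its $t$-th period, WhichStreams follows the $k$ pool members with the highest scores

$$\hat\mu+\sqrt{2\widehat{\mathrm{var}}\,\ln t/\tau}+3\ln t/\tau.$$

Here $\tau$ counts the observations of the user, $\hat\mu$ and $\widehat{\mathrm{var}}$ are their mean and variance, and the score is infinite if $\tau=0$.

**Proposition 1.** *Fix $\alpha\in(0,1]$, and suppose that $\lceil\alpha k\rceil$ newcomers join the pool after every period. There is a constant $C_\alpha$ such that WhichStreams has $V\le C_\alpha m$ on every population. Consequently $\inf_\Pi V/\nu\le C_\alpha/n$.*

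*Proof.* In the $t$-th period the pool has at least $\alpha k(t-1)$ members. At most $\alpha k(t-1)/2$ of them have $\tau>2/\alpha$. So at least $\alpha k(t-1)/2$ have score at least $\frac32\alpha\ln t$.

A user with $\tau\ge4/\alpha$ has score at most $1+\sqrt{\ln t}+\frac34\alpha\ln t$. After a time depending only on $\alpha$, such a user is never among the top $k$. No user is therefore followed more than some number $C_\alpha$ of times.

A newcomer first followed in period $t$ thus contributes at most $C_\alpha m\beta^t$ in expectation, which gives $V\le C_\alpha m$. For $\Pi=(1-p)\delta_0+p\delta_1$ we have $m=p$ and $\nu\ge v(\infty)=np/(1+n'p)$. Let $p\to0$. □

A slot running *Greedy*$(h)$ follows $h$ newcomers once each, and afterwards always follows the one among them with the highest empirical mean. As in Bayati et al. (2020), we analyze it through users whose running mean never becomes small. Let $\Psi(\theta)=\int(\mu-\theta)_+\,d\Pi$.

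**Lemma 2.** *There is a random variable $G$ with $\mathbb P(G\ge\theta)\ge1-e^{-h\Psi(\theta)}$ for $0<\theta<1$, such that Greedy$(h)$ collects at least $uG$ in its first $h+u$ periods, for every $u\ge0$.*

*Proof.* Let $G_i$ be the infimum of all running means of the reward sequence of user $i$, and let $G=\max_{i\le h}G_i$. The running means of $1-X_t$ form a nonnegative reverse martingale. Doob's inequality gives $\mathbb P_\mu(G_i<\theta)\le(1-\mu)/(1-\theta)$, so $\mathbb P(G_i\ge\theta)\ge\Psi(\theta)$. Independence gives the bound on $G$.

Every user chosen greedily has empirical mean at least $G$ at that moment. A user chosen greedily $u_i\ge1$ times had $u_i$ observations just before the last of these choices, so their sum is at least $u_iG$. Add over $i$. □

**Proposition 2.** *Running Greedy$(n-1)$ in every slot gives $V\ge\nu/11$ on every population.*

*Proof.* Let $I=\int_0^1\min(1,n'\Psi(\theta))\,d\theta$. If $n'\Psi(\nu)\ge1$, then $I\ge\nu$. Otherwise $I\ge n'\nu\Psi(\nu)+n'\int_\nu^1\Psi$. Since

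$$\int\mu(\mu-\nu)_+\,d\Pi=\nu\Psi(\nu)+2\int_\nu^1\Psi,$$

inequality (1) gives $\nu\le m+2I$ in both cases.

We have $1/e\le\beta^{n-1}\le1/2$. The first $n-1$ periods give $V\ge m/2$. Lemma 2 and summation by parts give $V\ge\beta^{n-1}\mathbb EG\ge e^{-1}(1-e^{-1})I$. Hence $\nu\le(2+2e^2/(e-1))V<11V$. □

### 3.3 An Asymptotically Optimal Policy

Our policy uses a short pilot to evaluate a bounded list of rules. The pilot may miss the contribution of rare users who are far better than those it has seen. A single additional rule, the *scout*, recovers this contribution.

Fix $\varepsilon\in(0,1/100]$. In the rest of Section 3, a *constant* depends only on $\varepsilon$, $C$ denotes a constant that may change between occurrences, and $O(\varepsilon)$ hides an absolute factor. We assume that $k$ and $n$ exceed a sufficiently large constant. Put $h=\lceil\varepsilon n\rceil\le2\varepsilon n$, so that $\beta^{6h}\ge1-12\varepsilon$, and

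$$D=\frac{\ln(1/\varepsilon)}{\varepsilon},\quad F=(D+1)\Big(1+\frac1\varepsilon\Big),\quad L=\frac F\varepsilon,\quad\gamma=\frac{\varepsilon}{7L}.$$

**Regular rules.** For $\theta\in(0,1]$ let $g=\lfloor\gamma/\theta\rfloor$ and $T=\lceil L/\theta\rceil$. From a rule $\sigma$ we build a *$\theta$-regular* rule $\sigma^\theta$ as follows.

1. The user is *favoured* if an independent coin of bias $\gamma$ shows heads, or if one of $X_1,\dots,X_g$ equals 1.
2. If the user is not favoured and $\sigma<T$, stop at $\max(\sigma,g)$.
3. Otherwise continue to $T$ and start a *probation*. Stop at the first $t\in(T,T+h]$ with $\sum_{T<j\le t}(X_j-\theta)<-D$. If there is no such $t$, never stop.

Let $w(\mu)$ be the expected discounted time spent after $T$ on a user who enters probation, with discounting restarted at $T$. Then

$$(\theta-\mu)\,w(\mu)\le F,\qquad\mathbb P_\mu(\text{probation fails}\mid\text{it starts})\le e^{-D(\mu/\theta-1)}.\tag{3}$$

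For the first bound, let $\mu<\theta$ and let $\tau\le h$ be the length of the probation. Wald's identity gives $(\theta-\mu)\mathbb E\tau\le D+1$, and $w\le\mathbb E\tau+n\mathbb P(\tau=h)\le(1+n/h)\mathbb E\tau$.

For the second, let $b=\mu/\theta-1>0$. As $1-e^{-b}\ge b/(1+b)$, we have $\mathbb Ee^{-b(X-\theta)}\le1$. The maximal inequality for nonnegative supermartingales then applies. Both bounds are trivial for the remaining values of $\mu$.

**Lemma 3.** *For every $\theta\in(0,1]$ there is a set $\mathcal R_\theta$ of at most $C$ rules, all $\theta$-regular, with the following property. On every population with $\nu\ge(1+3\varepsilon)\theta$, one of them has value at least $(1-2\varepsilon)\theta$.*

*Proof.* We first show that regularization loses little. Let $B,a$ belong to $\sigma$ and $\tilde B,\tilde a$ to $\sigma^\theta$. Put $c(\mu)=(1-\varepsilon)\mu-(1+\varepsilon)\theta$. We claim that

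$$(\mu-\theta)\tilde B\ge c(\mu)B-\varepsilon\quad\text{for every }\mu.\tag{4}$$

If $\mu\ge(1+\varepsilon)\theta$, probation fails with probability at most $\varepsilon$. So $\tilde B\ge(1-\varepsilon)B$, and (4) follows. If $\theta\le\mu<(1+\varepsilon)\theta$, then (4) holds because $c(\mu)\le0$.

If $\mu<\theta$, the user is favoured with probability at most $2\gamma$, and $\beta^T\mathbb P_\mu(\sigma\ge T)\le B/T$. Therefore

$$\tilde B\le B+g+2\gamma(T+w)+wB/T.$$

Multiplying by $\theta-\mu$ and using (3),

$$(\theta-\mu)(\tilde B-B)\le\gamma+2\gamma(L+1+F)+F\theta B/L\le\varepsilon+\varepsilon\theta B.$$

This proves (4), which implies $(\mu-\theta)\tilde a\ge c(\mu)a$. After integration, $v(\sigma)\ge\frac{1+\varepsilon}{1-\varepsilon}\theta$ implies $v(\sigma^\theta)\ge\theta$. Such a $\sigma$ exists when $\nu\ge(1+3\varepsilon)\theta$.

We now reduce to a bounded list. Write $\tilde B=Wu+\beta^Twp$, where $W=\sum_{t=1}^T\beta^t$, $p(\mu)$ is the probability of entering probation, and $u(\mu)$ is a weighted average of the probabilities $\mathbb P_\mu(\sigma^\theta\ge t)$ for $t\le T$. Only $u$ and $p$ depend on $\sigma$.

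Both functions take values in $[\gamma,1]$. They involve only $T$ rewards, so by coupling they are $(L+1)$-Lipschitz in $\mu/\theta$. Both are at least $1-(1-\mu)^g$, and hence at least $1-\varepsilon\gamma$ when $\mu/\theta\ge C$. Indeed, either $g\ge\gamma/(2\theta)$, or $g=0$ and $\mu/\theta$ never reaches $1/\gamma$.

The pairs $(u,p)$ can thus be partitioned into a constant number of classes of diameter at most $\varepsilon\gamma$ in the supremum norm. Let $\mathcal R_\theta$ contain one rule from each class. Two rules in one class satisfy $|\tilde B-\tilde B'|\le\varepsilon\gamma(W+\beta^Tw)\le\varepsilon\tilde B$. So the ratio of their values is at least $(1-\varepsilon)/(1+\varepsilon)$ on every population. □

**Probes.** A rule may keep a user for much longer than the pilot lasts. We evaluate it through a short experiment, called a *probe*.

**Lemma 4.** *There is a constant $\kappa$ such that every $\theta$-regular rule, for any $\theta\in(0,1]$, has a probe with the following properties. It follows a newcomer for $1\le\ell\le3h+1$ periods, with $\ell=1$ if $X_0=0$. It collects a total reward $S$ and outputs numbers $\hat A,\hat R$ such that, for every $\mu$,*

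$$|\mathbb E_\mu\hat A-a|\le\varepsilon a,\qquad|\mathbb E_\mu\hat R-\mu a|\le\varepsilon\mu a,\qquad\mathbb E_\mu\ell\le\kappa a,$$

$$|\hat A|\le\kappa\ell,\qquad|\hat R|\le\kappa S,\qquad\hat R\ge-\kappa\mathbf 1\{\ell>h\}.$$

*Proof. Case $T\le h$.* Run the rule. If it decides to keep the user forever, observe $h$ further rewards and let $\hat\mu$ be their mean. Let $\hat A$ and $\hat R$ be the discounted duration and reward of the full run, with every reward after the probation replaced by $\hat\mu$. Both estimates are unbiased. Moreover $\ell/2\le\hat A\le\ell/\varepsilon$ and $0\le\hat R\le S/\varepsilon$.

*Case $T>h$.* Now $\theta<L/(\varepsilon n)$, $g\ge n/C$ and $B\ge\gamma\varepsilon n/2$. Put $x=n\mu$ and $\phi(x)=1-B(x/n)/n'$. Then

$$a=1+n'\mu(1-\phi),\qquad\mu a=\mu(1+n'\mu-\beta x\phi).$$

Since $\sum_tt\beta^t=nn'$, the function $\phi$ is 1-Lipschitz. It is at most the probability of ever stopping, so (3) gives

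$$0\le\phi(x)\le e^{-gx/n}+e^{D-D\varepsilon x/L}\le Ce^{-x/C}.$$

Extend $\phi$ linearly to zero on $[n,n+1]$, and by zero afterwards. By the Arzelà–Ascoli theorem, all the functions $\phi$ and $x\phi$ that arise lie in a compact subset of $C_0[0,\infty)$ depending only on $\varepsilon$.

The functions $e^{-yx}$ with $0<y\le\varepsilon$ span a dense subspace of $C_0[0,\infty)$. Indeed, a finite signed measure annihilating them has an analytic Laplace transform that vanishes on an interval, so the measure is zero. Hence a fixed finite list of linear combinations of these exponentials approximates every $\phi$ and $x\phi$ to within $\gamma\varepsilon^2/4$.

For fixed $y$, the indicator of $X_1=\dots=X_{\lfloor yn\rfloor}=0$ has mean $(1-x/n)^{\lfloor yn\rfloor}$. This differs from $e^{-yx}$ by $o(1)$, uniformly on $[0,n]$. For large $n$ we therefore obtain statistics $Z_1,Z_2$ of $X_1,\dots,X_h$, bounded by a constant, whose means are within $\gamma\varepsilon^2/2$ of $\phi(x)$ and $x\phi(x)$ respectively.

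If $X_0=0$, output $\hat A=1$ and $\hat R=0$. Otherwise observe $X_1,\dots,X_h$, with mean $\hat\mu$, and output

$$\hat A=1+n'(1-Z_1),\qquad\hat R=1+n'\hat\mu-\beta Z_2.$$

The two biases are at most $n\mu\gamma\varepsilon^2/2\le\varepsilon a$ and $\mu\gamma\varepsilon^2/2\le\varepsilon\mu a$. Also $\mathbb E_\mu\ell=1+\mu h\le4a/\gamma$. The pathwise bounds follow because $\ell=h+1$ and $S\ge1$ whenever $X_0=1$. □

**The policy.** Set $q=\varepsilon^2/9$, $C_0=4/(\varepsilon q)$ and $M=\max(4L/\varepsilon,\kappa/\varepsilon^2)$. A small constant $\eta>0$ is chosen in Lemma 7. Each phase uses its own newcomers.

> **Algorithm 1**
>
> 1. **Find the scale.** Run Greedy$(h)$ in every slot for $2h$ periods. Let $\hat m$ be the mean of the $kh$ first rewards. If $\hat m\le2\varepsilon/n$, apply the rule $\sigma=\infty$ in all slots forever. Otherwise divide each slot's total reward by $h$, let $z$ be the $\lceil2qk\rceil$-th largest result, and set $s=2\max(z,\hat m)$.
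> 2. **List the rules.** The *scout* $\sigma_{\rm sc}$ is the regularization of $\sigma=\infty$ at level $\min(1,Ms)$. Let $\mathcal R$ contain the scout and the sets $\mathcal R_\theta$ for all $\theta=(1+\varepsilon)^{-j}$, $j=0,1,\dots$, that lie in $[s/(2C_0),\,2Ms/\varepsilon]$.
> 3. **Evaluate them.** Give each rule $\lfloor k/|\mathcal R|\rfloor$ slots for $4h$ periods. Each slot runs successive probes of its rule, starting a new one whenever fewer than $h$ periods of this phase have elapsed. Let $U$ and $Y$ be the slot's sums of $\hat A$ and $\hat R$. With $H=\eta kns$, set
> $$\hat v(\sigma)=\sum\min(Y,H)\Big/\sum U.$$
> The sums run over the slots of $\sigma$, and $\hat v=0$ if the denominator is not positive. Let $\hat\sigma$ maximize $\hat v$.
> 4. **Capture.** If $k\ge8\kappa n/\eta$, apply $\hat\sigma$ in all slots forever. Otherwise apply $\hat\sigma$ in $\lfloor k/2\rfloor$ slots and the scout in the others.

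The size of $\mathcal R$ is bounded by a constant.

### 3.4 Performance Guarantee

**Proposition 3.** *If $k$ and $n$ exceed a constant depending only on $\varepsilon$, Algorithm 1 has $V\ge(\frac12-O(\varepsilon))\nu$ on every population. If also $k\ge8\kappa n/\eta$, it has $V\ge(1-O(\varepsilon))\nu$.*

We analyze the first three steps in turn.

**Lemma 5.** *With probability at least $1-\varepsilon$, the following holds. If $\hat m\le2\varepsilon/n$, then $m\le4\varepsilon/n$. Otherwise*

$$\varepsilon/n\le m\le s\le C_0\nu,\qquad n\int_{\mu>s}\mu\,d\Pi\le\varepsilon.\tag{5}$$

*Proof.* By Chebyshev's inequality, $|\hat m-m|\le\frac12\max(m,\varepsilon/n)$ except with probability $4/(k\varepsilon^2)$. This gives the first assertion. When $\hat m>2\varepsilon/n$, it also gives $\varepsilon/n\le m\le2\hat m\le3\nu$.

Let $Z$ be one slot's total reward divided by $h$. Let $\lambda$ be the least $y\ge0$ with $n\int_{\mu>y}\mu\,d\Pi\le\varepsilon$. If $\lambda>0$, then $n\int_{\mu\ge\lambda}\mu\,d\Pi\ge\varepsilon$, so $\Psi(\lambda/2)\ge\varepsilon/(2n)$. Lemma 2 gives

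$$\mathbb P(Z\ge\lambda/2)\ge1-e^{-\varepsilon^2/2}\ge3q.$$

This bound is trivial if $\lambda=0$.

By the definition of $\nu$, we have $\nu\ge\beta^{2h}h\,\mathbb EZ/n\ge\varepsilon\mathbb EZ/2$. Markov's inequality gives $\mathbb P(Z\ge C_0\nu/2)\le q$. The slots are independent, so $\lambda\le2z\le C_0\nu$ except with probability $C/k$. □

From now on write $J=J(2Ms)$.

**Lemma 6.** *Under (5), $v(\sigma_{\rm sc})\ge(1-3\varepsilon)J$ and $\max_{\sigma\in\mathcal R}v(\sigma)\ge(1-O(\varepsilon))\nu$.*

*Proof.* If $Ms\ge1$, then $J=0$ and the first claim is trivial. Otherwise the scout has level $\theta=Ms$. By (3), it has $B\ge(1-\varepsilon)n'$ for $\mu>2Ms$, so $R\ge(1-\varepsilon)J$. For $\mu\le s$, (3) gives

$$B\le T+w\le(L+1+2F)/\theta\le\varepsilon/s.$$

Hence $A\le1+\varepsilon m/s+n\int_{\mu>s}\mu\,d\Pi\le1+2\varepsilon$, which proves the first claim.

If $\nu>2Ms/\varepsilon$, then (2) gives $J\ge(1-\varepsilon)\nu$, and the scout satisfies the second claim. Otherwise, the largest grid point $\theta\le\nu/(1+3\varepsilon)$ lies in the interval of Step 2, and Lemma 3 applies to it. □

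**Lemma 7.** *The constant $\eta$ can be chosen so that, given any $s$ satisfying (5), with probability at least $1-\varepsilon$ every $\sigma\in\mathcal R$ satisfies*

$$v(\sigma)-J-O(\varepsilon)\nu\ \le\ \hat v(\sigma)\ \le\ v(\sigma)+O(\varepsilon)\nu.$$

*If $k\ge8\kappa n/\eta$, the term $J$ can be omitted.*

*Proof.* Consider one slot. Its number $N\le h$ of probes is a stopping time for an i.i.d. sequence, and these probes last between $h$ and $4h$ periods in total. Wald's identity and Lemma 4 give $h\le\kappa A\,\mathbb EN$ and

$$\frac{\mathbb EY}{\mathbb EU}=(1+O(\varepsilon))v(\sigma),\qquad\mathbb EU\ge(1-\varepsilon)A\,\mathbb EN\ge n/C.\tag{6}$$

Also $|U|,|Y|\le4\kappa h$. At most one probe lasts more than $h$ periods, so $Y\ge-\kappa$.

*Fluctuations.* Let $Y'=\min(Y,H)$. By (5), $n\nu\ge\varepsilon$ and $H\le C_0\eta kn\nu$. Since $\mathbb EY\le Cn\nu$, we get $|\mathbb EY'|\le Cn\nu$ and

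$$\mathbb EY'^2\le H(\mathbb EY+\kappa)+\kappa^2\le C(\eta k+1)(n\nu)^2,$$

with $C$ independent of $\eta$. Each rule has at least $k/C$ independent slots. By Chebyshev's inequality, except with probability $C(\eta+1/k)/\delta^2$, the averages of $Y'$ and $U$ are within $\delta n\nu$ and $\delta n$ of their means for all rules. Choose the constant $\delta$ small, then $\eta$ small, then $k$ large. With probability at least $1-\varepsilon$, all rules then satisfy

$$|\hat v(\sigma)-\mathbb EY'/\mathbb EU|\le\varepsilon\nu.$$

*Truncation.* It remains to bound the nonnegative bias $\mathbb E(Y-H)_+/\mathbb EU$. If $k\ge8\kappa n/\eta$, then $H\ge\eta k\varepsilon\ge4\kappa h$, and the bias is zero.

In general, write $Y=Y_{\rm lo}+Y_{\rm hi}$, according to whether the probed user has mean at most $2Ms$ or above it. Then

$$(Y-H)_+\le Y_{\rm lo}^2/H+(Y_{\rm hi})_+.$$

The total reward from users of the first kind is stochastically dominated by a binomial variable with $4h$ trials and parameter $\min(1,2Ms)$. As $ns\ge\varepsilon$, this gives $\mathbb EY_{\rm lo}^2\le C(ns)^2$. The first term therefore contributes at most $Cs/(\eta k)$ to the bias, which is at most $\varepsilon\nu$ for large $k$.

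For $\mu>2Ms$ we have $n'\mu\ge M\varepsilon\ge\kappa/\varepsilon$. So Lemma 4 gives

$$\mathbb E_\mu(\hat R)_+\le(1+\varepsilon)\mu a+\kappa\mu\le(1+2\varepsilon)\mu(1+n'\mu).$$

By Wald's identity, $\mathbb E(Y_{\rm hi})_+\le(1+2\varepsilon)J\,\mathbb EN$. By (6) and $A\ge1$, the second term contributes at most $(1+O(\varepsilon))J$. This is at most $J+O(\varepsilon)\nu$, because $(1-3\varepsilon)J\le\nu$ by Lemma 6. □

*Proof of Proposition 3.* The conclusions of Lemmas 5 and 7 hold, where applicable, with probability at least $1-2\varepsilon$. We work on this event.

If the algorithm settles on $\sigma=\infty$ in Step 1, then $v(\infty)\ge\nu/(1+4\varepsilon)$ by (1). Otherwise, Lemmas 6 and 7 give $v(\hat\sigma)\ge\nu-J-O(\varepsilon)\nu$, and hence

$$v(\hat\sigma)+v(\sigma_{\rm sc})\ge(1-O(\varepsilon))\nu.$$

When $k\ge8\kappa n/\eta$, the same lower bound holds for $v(\hat\sigma)$ alone. The final phase begins by period $6h$, and $\beta^{6h}\ge1-12\varepsilon$. Since rewards are nonnegative, Lemma 1 completes the proof. □

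## 4 Hard Populations

### 4.1 Limits for Every Policy

**Proposition 4.** *For all $k\ge1$ and $n\ge2$,*

$$\text{(a)}\quad\rho\le\frac12+4\Big(\frac kn\Big)^{1/4},\qquad\qquad\text{(b)}\quad\rho\le1-\frac1{400}\min\Big(1,\sqrt{\frac nk}\Big)+\frac2n.$$

*Proof.* We may assume that the policy fills all slots and takes newcomers in a fixed order. Its decisions in period $t$ then depend only on its own randomness and the first $kt$ users. The *share* of a kind of selection is its expected discounted number divided by $kn$. Let $\sigma_0$ be the rule that stops at the first zero, for which $a(\mu)=1/(1-\beta\mu)$.

**(a)** Put $b=(k/n)^{1/4}$. We may assume $b\le1/8$. Define

$$\lambda=\frac{b^2}k,\quad p=\frac b{kn},\quad\Pi_0=(1-b)\delta_0+b\delta_\lambda,\quad\Pi_1=(1-p)\Pi_0+p\delta_1.$$

Note that $nb\lambda=1/b$ and $\lambda=bnp$. Using $\sigma=\infty$ on $\Pi_0$ and $\sigma_0$ on $\Pi_1$, we get

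$$\nu(\Pi_0)\ge\frac{n'b\lambda^2}{1+n'b\lambda}\ge\frac{\lambda}{1+2b},\qquad\nu(\Pi_1)\ge\frac{np}{(1-\lambda)^{-1}+np}\ge\frac{np}{1+2b}.$$

Let $f_j$ be the share of newcomers under $\Pi_j$. Under $\Pi_0$, a newcomer yields $b\lambda$ on average and any other selection at most $\lambda$. Under $\Pi_1$, a newcomer in period $t$ has mean 1 with probability $p$, and then contributes at most $n\beta^t$. Therefore

$$V(\pi,\Pi_0)\le\lambda(1-f_0+b),\qquad V(\pi,\Pi_1)\le\lambda+npf_1=np(f_1+b).$$

The first $kt$ users of the two populations can be coupled to agree except with probability $ktp$. Thus

$$f_1\le f_0+\frac1n\sum_t\beta^tktp\le f_0+b.$$

The two ratios $V/\nu$ therefore sum to at most $(1+2b)(1+3b)\le1+8b$, which proves (a).

**(b)** We may assume $n>800$. Put $\Delta=\frac1{20}\min(1,\sqrt{n/k})$ and

$$p_\pm=\frac{1/2\pm\Delta}{n^2},\qquad\Pi_\pm=\tfrac12\delta_0+(\tfrac12-p_\pm)\delta_{1/n}+p_\pm\delta_1.$$

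Let $u_\pm$ be the share of selections of users who have not yet produced a 1, newcomers included. Such a user has mean 0 with conditional probability at least $1/2$. So the share of users of mean 0 is at least $u_\pm/2$. As in (a), the share of users of mean 1 is at most $np_\pm u_\pm$. Consequently

$$nV(\pi,\Pi_\pm)\le1-u_\pm/2+n^2p_\pm u_\pm=1\pm\Delta u_\pm.\tag{7}$$

Both $\sigma=\infty$ and $\sigma_0$ have $a(0)=1$ and $a(1)=n$. So both satisfy $nv=1+(\pm\Delta-np_\pm)/A$. The first has $A=1+n'm\ge4/3$ on $\Pi_-$, and the second has $A\le1+3/n$ on $\Pi_+$. Hence

$$n\nu(\Pi_-)\ge1-\tfrac34\Delta-1/n,\qquad n\nu(\Pi_+)\ge1+\Delta-2/n.\tag{8}$$

Next,

$$\mathrm{KL}(\Pi_-\|\Pi_+)\le\chi^2(\Pi_-\|\Pi_+)=\frac{4\Delta^2}{n^4}\Big(\frac1{p_+}+\frac1{1/2-p_+}\Big)\le\frac{12\Delta^2}{n^2}.$$

By Pinsker's inequality, the two laws of the first $kt$ users differ by at most $\Delta\sqrt{6kt}/n$ in total variation. Averaging with weights $\beta^t/n$ and using Jensen's inequality gives $|u_+-u_-|\le\Delta\sqrt{6k/n}\le1/8$.

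By (7) and (8), the two values of $n(\nu-V)$ sum to at least

$$\Delta(\tfrac14+u_--u_+)-3/n\ge\Delta/8-3/n.$$

Since (7) also gives $n\nu(\Pi_\pm)\le1.05$, one of the two relative losses is at least $\Delta/20-2/n$. □

### 4.2 Variants of the Model

**A fixed duration.** The obstruction persists if the capture lasts exactly $n$ periods. Use the populations of part (a), and let $n/k\to\infty$. The same two rules earn at least $(1-o(1))\lambda$ and $(1-o(1))np/2$ per slot and period.

Let $f(t)$ be a policy's expected fraction of newcomers in period $t$ under $\Pi_0$, and let $1-x$ be its average over $t<n$. On $\Pi_0$ the policy earns at most $\lambda(x+b)$. On $\Pi_1$ it earns at most

$$\lambda+\frac pn\sum_{t<n}(n-t)(f(t)+b)\le\frac{np}2\,(1-x^2+o(1)),$$

because the sum is largest when newcomers come first. The guaranteed fraction is therefore at most $\max_x\min(x,1-x^2)+o(1)=(\sqrt5-1)/2+o(1)$. We do not claim that this constant is sharp.

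**A reference that knows more.** Suppose rewards are not binary and the reference knows the full distribution of the users' reward laws. Take $d$ equally frequent types, where type $j$ always yields $jp^2/d$. One secret type yields 1 instead with probability $p$.

The reference recognizes this type from one observation, and earns at least $(np/d)/(1+n'/d)$. An uninformed policy learns nothing about the secret until it sees a 1. Averaged over the secret, it earns $p/d+O(p^2)$ for fixed $k$ and $n$. Letting $p\to0$ and then $d\to\infty$ shows that no policy guarantees more than $1/n$ of this reference. This is why we compare with knowledge of the means.

## 5 Related Work

### 5.1 Data Capture and Robust Search

The capture task, the quota and the limit on newcomers come from Gisselbrecht et al. (2015), whose score extends UCB-V (Audibert, Munos, and Szepesvári 2007). Proposition 1 concerns a pool that keeps growing with independent users. It conflicts neither with their fixed-pool bound nor with the gain that they measured.

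The closest multiplicative guarantees we know are those of Schlag and Zapechelnyuk (2021). They consider a single searcher who observes values without noise, stops once, and must be approximately optimal after every history. For unbounded values they obtain $1/2$ against two-point distributions and $1/4$ against all distributions. Proposition 4(a) rests on the same conflict as their bound of $1/2$, between a modest known option and a rare exceptional one. Their criterion and actions differ from ours. To our knowledge, the attainability of $1/2$ for arbitrary populations with noisy rewards is new, as is the threshold at $k\asymp n$.

### 5.2 Bandits with Many Arms

Infinitely many arms have been studied under additive regret by Berry et al. (1997), Wang, Audibert, and Munos (2008), and Bonald and Proutière (2013). Their rates rely on the shape of the upper tail of the population. David and Shimkin (2014) allow an unknown tail but assume that one observation reveals an arm's value. De Heide et al. (2021) prove that adapting to an unknown proportion of optimal arms is impossible for cumulative regret. Additive bounds do not determine the fraction of reward obtained when all attainable rewards are small.

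Subsampled greedy selection and its analysis through ruin probabilities are due to Bayati et al. (2020), who obtain regret rates under tail regularity. Proposition 2 uses their idea to obtain a multiplicative bound without that assumption. The signed statistics of Lemma 4 are in the spirit of the extrapolation method of Good and Toulmin (1956). Truncated means are a standard tool for heavy-tailed bandits (Bubeck, Cesa-Bianchi, and Lugosi 2013).

## 6 Conclusion

With independent Bernoulli users and a long geometric duration, the value of knowing the population depends on the ratio of duration to quota. It is negligible exactly when the quota is much larger than the duration. When the duration is much larger than a large quota, it is asymptotically a factor of two in the worst case, and an equal split between a learned rule and a scout is asymptotically optimal.

The constants in Algorithm 1 are large and partly obtained by compactness, so the greedy policy is the only practical method proposed here. We have not determined the limit of $\rho$ for fixed $k$, for a fixed ratio $n/k$, or for a deterministic duration. Newcomers whose quality depends on the user who mentioned them also remain to be treated.
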